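\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\begin{frontmatter}
\title{How Much Can Data-Driven Grouping Gain\\
over Thresholding in Sparse Linear Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a sparse linear model comes with no group structure, Mougeot, Picard and
Tribouley propose to build groups from the data and to threshold by blocks. We
study how much this can gain under Gaussian noise of unit variance. The absence
of prior knowledge is expressed by averaging the quadratic risk over the
permutations of the coefficients. For an orthonormal design with $k$
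predictors, consider the parameters at which the best hard threshold has risk
at most $\eta k$. We prove that the largest factor by which a keep-or-kill rule
can reduce this risk is
$$
1+(1+o(1))\,\frac{(\log\log(1/\eta))^{3/2}}{(\log(1/\eta))^{1/2}},
\qquad \eta\to0 .
$$
This limits every grouping strategy at every such parameter, while known groups
can gain a factor of order $\log k$. When the risk is at least one, a
term-by-term rule without tuning comes within a factor of the same form. With
random signs as well, we prove a related lower bound for every design with
normalized columns and every estimator. The conclusion changes when the
coherence of the design dominates the noise: for predictors split into known
tasks, an explicit strategy attains the rate that the three authors obtain with
known groups.
\end{abstract}
\end{frontmatter}

\section{Introduction}

We work with the linear model
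\begin{equation}\label{model}
Y=X\alpha+W,\qquad W\sim\mathcal N(0,I_n),
\end{equation}
where the $k$ columns of $X$ have Euclidean norm one and the unknown vector
$\alpha\in\R^k$ is sparse.

If the large coefficients are concentrated in a few known groups, it pays to
keep or discard whole groups. This is the principle of block thresholding
\citep{HKP,Cai} and of the group Lasso \citep{YuanLin}. The benefit has been
quantified by \citet{HuangZhang} and \citet{Lounici}, and on balls of mixed
norms by \citet{LiZhangYin}. \citet{MPT13} introduce a blockwise version,
GR-LOL, of their two-step thresholding procedure LOL \citep{MPT12}. They then
go further. When no groups are given, they build some by gathering the
predictors whose correlations with $Y$ are similar, in the hope of recovering
the benefit of known groups.

Minimax lower bounds \citep{DJ,Raskutti,CandesDavenport} do not tell whether
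this hope is justified. They concern the least favorable vector of a class, and
leave open that a good strategy profits from a hidden structure at the vectors
which have one. To settle the question, the procedures must be compared at each
value of $\alpha$. We make this comparison in three settings.

\medskip
$\bullet$ {\bf Orthonormal designs.} We compare hard thresholding with all the
rules which keep or kill each empirical coefficient. These include GR-LOL after
any grouping strategy. A rule may know the values of the coefficients but not
their positions. We find the maximal gain, with the exact constant in its
second order term, as the risk becomes small compared with $k$
(Theorem~\ref{th:main}). It tends to one. If the risk is at least the noise
variance, the threshold can be chosen from the data with a loss of the same
order (Theorem~\ref{th:adapt}).

\medskip
$\bullet$ {\bf Arbitrary designs.} In the same sparse regime, let the signs be
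unknown too. For every design, no estimator improves on the risk of orthonormal
thresholding by more than a vanishing fraction, plus one unit for each
coefficient above the threshold. When the coherence is small enough compared
with the size of $\alpha$, thresholding the correlations attains that risk,
even if $k$ is much larger than $n$ (Theorem~\ref{th:general}).

\medskip
$\bullet$ {\bf Designs where the coherence dominates.} Here grouping can help.
If the predictors are split into known tasks, gathering by rank within the
tasks attains the rate proved by \citet{MPT13} for known groups. On an explicit
family of designs it beats every tuning of LOL by a power of the group size
(Theorem~\ref{th:boost}).

\medskip
Section~\ref{sec:model} defines the risks to be compared and
Section~\ref{sec:proc} the procedures. The first three theorems are stated and
discussed in Section~\ref{sec:results}, and the last one in
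Section~\ref{sec:boost}. Section~\ref{sec:proofs} contains the proofs, except
for three one-dimensional lemmas which are proved in the Appendix.

\section{Criteria of comparison and examples}\label{sec:model}

\subsection{Notation}
Let $\Gamma=X^tX$ be the Gram matrix and
$\gamma=\max_{\ell\ne\ell'}|\Gamma_{\ell\ell'}|$ its coherence. The vector of
correlations is
$$
R=X^tY=\Gamma\alpha+\xi,\qquad \xi=X^tW .
$$
The design is orthonormal if $\Gamma=I_k$. We write $\|x\|_{\mathcal I,q}$ for
the $l_q$ norm of the restriction of $x$ to $\mathcal I$. The variable $Z$ is
standard Gaussian, $\varphi$ is its density and $\bPhi(x)=P(Z>x)$. A model with
columns of norm $\sqrt n$, noise level $\sigma$ and parameter $\beta$ reduces
to \eqref{model} with $\alpha=\sqrt n\,\beta/\sigma$. Ratios of risks are not
affected.

\subsection{The benchmark}
Hard thresholding of $\mu+Z$ at level $\lambda$ has risk
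$$
h_\lambda(\mu)=E\left[Z^2\,\I\{|\mu+Z|>\lambda\}
+\mu^2\,\I\{|\mu+Z|\le\lambda\}\right].
$$
For $\alpha\ne0$ we put
$$
H(\alpha)=\min_{0\le\lambda\le\infty}\sum_{\ell=1}^kh_\lambda(\alpha_\ell),
\qquad L(\alpha)=\log\frac{k}{H(\alpha)} .
$$
The choice $\lambda=0$ shows that $H(\alpha)\le k$. Our sparsity assumption is
that $L(\alpha)$ is large. The accuracy of the results is measured by
$$
\omega(L)=(\log L)^{3/2}\,L^{-1/2}.
$$

\subsection{Absence of prior knowledge}
Let $\pi$ be a uniform random permutation, independent of $W$, and let $\theta$
be defined by $\theta_{\pi(i)}=\alpha_i$. For an estimator $\hat\alpha$,
possibly randomized, we set
$$
\cR(\hat\alpha,\alpha)=E\|\hat\alpha-\theta\|_2^2,\qquad Y=X\theta+W .
$$
We define $\cR^\pm(\hat\alpha,\alpha)$ in the same way, with
$\theta_{\pi(i)}=\varepsilon_i\alpha_i$ for independent uniform signs
$\varepsilon_i$.

In an orthonormal design, a rule is \emph{equivariant} if permuting the
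coordinates of $R$ permutes its output, in distribution. For such a rule the
averaging has no effect: $\cR(\hat\alpha,\alpha)$ is the ordinary risk at
$\alpha$, however the coefficients of $\alpha$ are arranged.

\subsection{Examples}
\subsubsection{Sparse vectors}
Thresholding at level $2\sqrt{\log k}$ gives the classical bound
$H(\alpha)\le C(1+\sum_\ell\alpha_\ell^2\wedge\log k)$. Hence, if
$\sum_\ell|\alpha_\ell|^q\le k^{1-\kappa}$ with $0<q\le1$ and $\kappa>0$, then
$L(\alpha)\ge(\kappa/2)\log k$ for large $k$. This covers the sparsity
condition (A3) of \citet{MPT13} when $k\ge n$ and the groups have logarithmic
size.

\subsubsection{Known groups}\label{sec:known}
Take an orthonormal design and known groups of size $T\sim\log k$. Let the
coefficients equal $\sqrt{\log k}$ in one group and vanish elsewhere. Keeping
the groups with $\|R\|_{\G,2}^2>T\sqrt{\log k}$ has risk $T+o(1)$. On the other
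hand, a term-by-term threshold below $\sqrt{\log k}$ has risk at least
$\sqrt k$ on the null coefficients, and a higher one misses each nonzero
coefficient with probability at least $1/3$. So $H(\alpha)\ge(T\log k)/3$ for
large $k$, and the knowledge of the groups gains a factor of order $\log k$.

\section{Grouping strategies and selection rules}\label{sec:proc}

\begin{description}
\item[GR-LOL.] The procedure takes a partition $\G_1,\dots,\G_p$ of the
predictors and two levels $\lambda(1)\ge\lambda(2)$. The leaders are the groups
with $\|R\|_{\G_j,2}\ge\lambda(1)$. At most $1/(2\tau^*)$ of them are retained,
the largest first. Here $\tau^*$ is a coherence index, recalled in
Section~\ref{sec:boost}, which vanishes for an orthonormal design. Least
squares are computed on the leaders, and the groups whose estimate has norm
below $\lambda(2)$ are set to zero. LOL is the case of groups of size one.

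\item[Grouping strategies.] A strategy is any way of choosing the partition
from $X$, $Y$ and an independent randomization. The gathering strategies GGa
and GGc of \citet{MPT13} sort the $|R_\ell|$, respectively the $R_\ell$, and
cut the list into blocks of equal size. Their strategy BRG also uses $\Gamma$.

\item[Selection rules.] In an orthonormal design, a selection rule chooses a
set $S$ from the data, in any possibly randomized way, and returns
$\hat\alpha^S_\ell=R_\ell\,\I\{\ell\in S\}$. We put
$$
B(\alpha)=\inf_S\ \cR(\hat\alpha^S,\alpha)\ \le\ H(\alpha).
$$
The rule in this infimum may be designed for $\alpha$. In an orthonormal
design, GR-LOL is a selection rule for every strategy and every choice of
levels, even a data-driven one, and LOL is hard thresholding. With GGa or GGc
and fixed levels, GR-LOL is equivariant.

\item[A rule without groups and without tuning.] For $1\le j\le k$, put
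\begin{equation}\label{levels}
L_j=4+\log(k/j),\qquad \lambda_j=(2L_j+6\log L_j)^{1/2}.
\end{equation}
Let $|R|_{(1)}\ge\dots\ge|R|_{(k)}$ be the sorted absolute correlations. Let
$\hat\jmath$ be the largest $j$ such that $|R|_{(j)}>\lambda_j$, or zero if
there is none. The set $\hat S$ consists of the indices of the $\hat\jmath$
largest $|R_\ell|$. This is the step-up estimator of \citet{ABDJ}, with
slightly higher levels.
\end{description}

\section{Results}\label{sec:results}

\subsection{The maximal gain}

\begin{theorem}\label{th:main}
Assume that the design is orthonormal. For $0<\eta\le1$, let
$$
G(\eta)=\sup\left\{\frac{H(\alpha)}{B(\alpha)}\ :\ k\ge1,\
\alpha\in\R^k\setminus\{0\},\ H(\alpha)\le\eta k\right\}.
$$
Then $G(1)$ is finite and, as $\eta\to0$,
$$
G(\eta)=1+(1+o(1))\;\omega\big(\log(1/\eta)\big).
$$
\end{theorem}

The level which attains $H(\alpha)$ depends on $\alpha$. The next result shows
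that it need not be known.

\begin{theorem}\label{th:adapt}
There are absolute constants $C$ and $L_*$ such that, for an orthonormal design
and every $\alpha$ with $H(\alpha)\ge1$ and $L=L(\alpha)\ge L_*$,
$$
E_\alpha\|\hat\alpha^{\hat S}-\alpha\|_2^2\le(1+C\omega(L))\,B(\alpha).
$$
\end{theorem}

\subsection{Arbitrary designs}

\begin{theorem}\label{th:general}
There are absolute constants $C$ and $L_*$ with the following properties. Let
$X$ be any $n\times k$ matrix with columns of norm one. Assume that
$L=L(\alpha)\ge L_*$ and put $s=\#\{\ell:\alpha_\ell^2>2L\}$.
\begin{enumerate}
\item[(a)] Every estimator satisfies
$$
\cR^\pm(\hat\alpha,\alpha)\ge(1-C\omega(L))\,H(\alpha)-s .
$$
\item[(b)] Suppose that $\hat\alpha$ chooses at most $N$ columns in any way,
computes least squares on them, and sets any of the resulting coefficients to
zero. If $\gamma\,(N\sqrt{\log(ek)}+\|\alpha\|_1)\le L^{-1/2}$, then
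$$
\cR^\pm(\hat\alpha,\alpha)\ge(1-C\omega(L))\,H(\alpha).
$$
\item[(c)] If $\gamma\|\alpha\|_2\le L^{-1/2}$, then hard thresholding of $R$,
at a level which depends only on $L$, satisfies
$$
\cR^\pm(\hat\alpha,\alpha)\le(1+C\omega(L))\,H(\alpha).
$$
\end{enumerate}
\end{theorem}

\subsection{Comments}
\begin{description}
\item[No benefit from a hidden structure.] For GGa and GGc,
Theorem~\ref{th:main} bounds the ordinary risk at each $\alpha$. It applies in
particular to the vector of Section~\ref{sec:known}, which has a perfect group
structure. Of the factor $\log k$ gained with known groups, at most $1+o(1)$
remains. Under the condition in Theorem~\ref{th:general}(b), the same
limitation holds on average for every strategy, including BRG, and $k$ may
exceed $n$.

\item[The extremal case.] The second order term in Theorem~\ref{th:main} is
attained by a single coefficient slightly above $\sqrt{2\log k}$. The rule
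which gains there keeps the largest correlation if it is large enough. Thus
even this small gain requires no groups.

\item[Scope.] The exact constant is proved for orthonormal designs only. The
term $s$ in Theorem~\ref{th:general}(a) is needed because an unrestricted
estimator may know the value of a large coefficient, and then need not estimate
it. The conditions in (b) and (c) make the interference between predictors
smaller than the noise. They fail in the simulations of \citet{MPT13}, so the
gains observed there do not contradict our results.
\end{description}

\subsection{A specific example: gathering pure noise}
With the levels prescribed for fixed groups, gathering can lose a great deal.
Take an orthonormal design with $k=n$, groups of size $T\sim\log k$, and
$\alpha=0$. Theorem~1 of \citet{MPT13} prescribes levels such that
$\lambda(2)^2\le\lambda(1)^2\le cT$, for a constant $c$. After GGa, the
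coordinates with $\xi_\ell^2>c$ fill complete groups, except for fewer than $T$
of them. These groups are all kept, so the risk is at least
$$
c\,\big(2k\bPhi(\sqrt c)-T\big).
$$
This is of order $n$: the estimator of $\beta$ is not even consistent. Hence
that theorem does not extend to groups which depend on $Y$. Its application to
BRG in Section~5.5 of their paper would need a separate argument.

\subsection{A second example: Laplace noise}
Under a monotone likelihood ratio, it is optimal in various senses to select
the largest observations \citep{BahadurGoodman,Butucea}. Theorem~\ref{th:main}
is not a consequence of this property, since it fails when the $\xi_\ell$ are
independent with density $e^{-|x|}/2$.

To see this, take $\alpha=(\mu,0,\dots,0)$ with $\mu=\log k+u$ and
$u=3\log\log k$. The rule which keeps the largest $|R_\ell|$ picks a wrong
index with probability at most $E[1\wedge e^{-u-\xi_1}]=O(ue^{-u})$. Noise
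values above $3\log k$ contribute $o(1)$, so its risk is bounded. A fixed
threshold below $\log k+u/2$ costs at least
$c(\log k)^2e^{-u/2}=c\sqrt{\log k}$ on the null coefficients. A higher one
costs as much by missing $\mu$. The gain is therefore unbounded.

\subsection{Comparisons}
\begin{description}
\item[Equivariant and coordinatewise rules.] The comparison of these two
classes goes back to \citet{HannanRobbins}. For Gaussian means it was developed
by \citet{GreenshteinRitov}, \citet{HanNilesWeed} and \citet{LiangHan}. These
works concern unrestricted estimators and independent observations, and their
bounds are additive. For means bounded by $h$, the remainder of
\citet{LiangHan} is $O(h^4\wedge h\log^{3/2}k)$. At the detection level it is
of order $\log^2k$, which exceeds the whole risk in our extremal case.
Theorem~\ref{th:main} concerns selection rules. It is multiplicative, needs no
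upper bound on the means and no lower bound on the risk, and is sharp to second
order.

\item[Optimality at each parameter.] \citet{JZ09} match the best coordinatewise
estimator when its risk exceeds a power of $\log k$, under a moment condition.
\citet{JZ13} match the best \emph{soft} threshold down to very small risks, by
a method which excludes hard thresholding. For hard thresholding, \citet{ABDJ}
prove adaptive minimaxity. Theorem~\ref{th:adapt} matches the best hard
threshold, and indeed the best selection rule, at each sparse parameter with
$H(\alpha)\ge1$.

\item[Borrowed tools.] The averaging of Neyman--Pearson bounds in the proof of
Theorem~\ref{th:general} is the converse argument of channel coding
\citep{PPV}. Truncated likelihood ratios are classical in sparse detection
\citep{Ingster}. Probabilities of omission of the form $\bPhi(|\mu|-\lambda)$
appear in the minimax testing results of \citet{ACR}. The additional step which
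yields the exact constant is in Section~\ref{sec:swap}.
\end{description}

\section{Boosting the rates when the coherence dominates}\label{sec:boost}

We now show that the comparison with thresholding does require a condition on
the coherence. Suppose that the $k=pT$ predictors are split into known tasks
$\mathcal I_1,\dots,\mathcal I_T$ of size $p$. Let $\gamma_{BT}$ be the largest
absolute correlation between predictors of different tasks, and $\gamma_{BG}$
the largest one between distinct predictors of the same task.

A \emph{matching} is a partition into $p$ groups, each of which contains one
predictor of each task. The coherence index of \citet{MPT13},
$$
\tau^*=T\gamma_{BT}+\gamma_{BG},
$$
is the same for all matchings. For $0<q\le1$, let $\Theta(M)$ be the set of
vectors $\alpha$ such that $\sum_j\|\alpha\|_{\G_j,1}^q\le M^q$ for some
matching, which is not known.

We propose \emph{gathering by rank}: the $j$th group consists of the predictor
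with the $j$th largest $|R_\ell|$ in each task.

\begin{theorem}\label{th:boost}
Assume that $\tau^*\le1/2$ and put $\lambda=4\tau^*M+8\sqrt{T\log k}$. The
following statements hold on an event of probability at least $1-1/k$.
\begin{enumerate}
\item[(a)] For $\alpha\in\Theta(M)$, GR-LOL with gathering by rank and
$\lambda(2)\le\lambda(1)=\lambda$ satisfies
$$
\|\hat\alpha-\alpha\|_2^2\le9\,M^q\lambda^{2-q}.
$$
\item[(b)] Suppose that $\gamma_{BT}=0$ and that all correlations between
distinct predictors of a task lie in $[\gamma/2,\gamma]$. Suppose also that
$2\le T\le1/\gamma\le p$ and $\gamma M\ge2^{5+1/q}\sqrt{T\log k}$. Then the
bound in (a) is at most $225\,M^2\gamma^{2-q}$, and there is
$\alpha\in\Theta(M)$ at which LOL, whatever its levels, satisfies
$$
\|\hat\alpha-\alpha\|_2^2\ge2^{-8-2/q}\;T^{1-q}M^2\gamma^{2-q}.
$$
\end{enumerate}
\end{theorem}

When $\tau^*M\ge\sqrt{T\log k}$, the bound in (a) is of order
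$M^2(\tau^*)^{2-q}$. This is the rate proved by \citet{MPT13} for known groups.
The factor $T^{1-q}$ in (b) is the gain exhibited in their Section~5.1, with
known groups and against one choice of threshold. Here it is obtained with
unknown groups and against every choice.

The simplest design in (b) has orthogonal, equicorrelated tasks. One may also
add a common component to nearly orthogonal vectors, which needs only
$O(\gamma^{-2}\log p)$ observations per task.

\section{Proofs}\label{sec:proofs}

\subsection{Gaussian tools and critical levels}
Until Section~\ref{sec:proofboost}, we write $H$, $L$ and $\omega$ for
$H(\alpha)$, $L(\alpha)$ and $\omega(L)$. Unless stated otherwise, $L$ is
large, and the symbols $O$, $o$ and $\sim$ refer to $L\to\infty$, uniformly in
all other quantities. Note that $L^{-1/2}=o(\omega)$.

We use three standard facts. First,
$$
v(x):=E\,Z^2\I\{|Z|>x\}\sim2x\varphi(x)\sim2x^2\bPhi(x),\qquad x\to\infty .
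$$
Second, $x\le\varphi(x)/\bPhi(x)\le x_++1$ for all real $x$, so that
\begin{equation}\label{mills}
1-d\,(x_++2)\le\frac{\bPhi(x+d)}{\bPhi(x)}\le e^{-dx},\qquad0\le d\le1 .
\end{equation}
Third, let $P$ and $Q$ be Gaussian laws with identity covariance whose means
are at distance at most $a$. Their total variation distance is at most $a/2$.
By the Neyman--Pearson lemma, every function $\psi$ with values in $[0,1]$
satisfies
\begin{equation}\label{NP}
E_P\psi\le f_a(E_Q\psi),\qquad f_a(x)=\bPhi\big(\bPhi^{-1}(x)-a\big),
\end{equation}
and $f_a$ is increasing and concave.

In an orthonormal design, any selection rule has risk at least
$E[\mu^2\wedge Z^2]\ge(\mu^2\wedge1)/4$ on a coefficient equal to $\mu$.
Therefore
\begin{equation}\label{count}
\sum_\ell\alpha_\ell^2\wedge1\le4B(\alpha)\le4H .
\end{equation}
We put
$$
\delta=L^{-2},\qquad J=\{j:|\alpha_j|\le\delta\}.
$$
By \eqref{count}, $\#(J^c)\le4H/\delta^2=4L^4e^{-L}k$, and so $\#(J)\ge k/2$.

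We call a level $\lambda>0$ \emph{critical} if $|\lambda^2-2L|\le100\log L$. For
such a level, define
$$
g_\lambda(\mu)=\mu^2\,\bPhi(|\mu|-\lambda)+\I\{\mu^2>2L\},\qquad
\Psi(\lambda)=\sum_\ell g_\lambda(\alpha_\ell).
$$
Observe that $g_\lambda(\mu)\ge\mu^2/3$ when $\mu^2\le2L$. In the next three
lemmas, $L$ is any large number and $\lambda$ is critical.

\begin{lemma}\label{lem:var}
For every $\mu$,
\begin{align}
E\,Z^2\I\{|\mu+Z|>\lambda\}
&\le\I\{\mu^2>2L\}+O(1/L)\,g_\lambda(\mu)+5v(\lambda),\label{var}\\
h_\lambda(\mu)&\le(1+O(1/L))\,g_\lambda(\mu)+5v(\lambda).\label{env}
\end{align}
For every event $\cA$, which may depend on $Z$,
\begin{equation}\label{low}
E\left[Z^2\I_{\cA^c}+\mu^2\I_{\cA}\right]\ge
(1-O(L^{-1/2}))\left(\mu^2P(\cA)+\I\{\mu^2>2L\}\right).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $u=|\mu|-\lambda$ and $m\in[0,1]$. If $u\le2\sqrt{\log L}$, assume that
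$m\ge\bPhi(u+d)-O(\delta)$ with $0\le d=O(L^{-1/2}\log L)$. Then
$$
\mu^2m+\I\{\mu^2>2L\}\ge(1-O(\omega))\,g_\lambda(\mu).
$$
If the assumption holds with $d\le[u_+^2/2+O(1+u_+)]/(\lambda-1)$, then
$O(\omega)$ can be replaced by $(1+o(1))\omega$. Moreover,
$g_{\lambda'}=(1+O(\omega))g_\lambda$ for every critical level $\lambda'$.
\end{lemma}

\begin{lemma}\label{lem:NP}
Let $1\le K\le L^3$ and $d=\log(12K)/(\lambda-1)$. If $\psi:\R\to[0,1]$
satisfies $E\,Z^2\psi(Z)\le Kv(\lambda)$, then for every real $a$,
$$
1-E\psi(Z+a)\ge\bPhi(|a|-\lambda+d)-2\delta .
$$
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{Choice of a level}
Consider a selection rule whose risk $\cR=\cR(\hat\alpha^S,\alpha)$ is at most
$H$. The part of $Y$ orthogonal to the predictors is only a randomization, so
the rule is a randomized function of $R$. We may assume that it is equivariant.
Indeed, one can permute $R$ at random, apply the rule and undo the permutation,
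without changing $\cR$. Thus $\cR=\sum_i\rho_i$, where $\rho_i$ is the risk on
coordinate $i$ under the parameter $\alpha$.

We compare the rule with a threshold which lets through a comparable amount of
noise. Put
$$
F_j=E_\alpha\,\xi_j^2\,\I\{j\in S\},\qquad F=\sum_{j\in J}F_j\le H,
$$
and define $\lambda$ by
\begin{equation}\label{choice}
10\,k\,v(\lambda)=F+H/L .
\end{equation}
Then $e^{-L}/(10L)\le v(\lambda)\le e^{-L}/5$, so $\lambda$ is critical. Since
$\#(J)\ge k/2$, we can fix an index $\ell\in J$ such that
$F_\ell\le20v(\lambda)$.

\subsubsection{Study of the coefficients in $J$}
For $j\in J$, the loss on coordinate $j$ is at least
$\frac12\xi_j^2\I\{j\in S\}+(\xi_j^2/2)\wedge\alpha_j^2$. The last term has
expectation at least $\alpha_j^2P(|Z|\ge\sqrt2\,\delta)$. Hence
\begin{equation}\label{small}
\sum_{j\in J}\rho_j\ge\frac F2+(1-2\delta)\sum_{j\in J}g_\lambda(\alpha_j).
\end{equation}

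\subsubsection{Study of the coefficients outside $J$}\label{sec:swap}
Fix $i\notin J$ and put $u=|\alpha_i|-\lambda$. We claim that, if
$u\le2\sqrt{\log L}$,
\begin{equation}\label{miss}
P_\alpha(i\notin S)\ge\bPhi(u+d)-O(\delta)\quad\mbox{with}\quad
0\le d\le\frac{u_+^2/2+O(1+u_+)}{\lambda-1}.
\end{equation}
The idea is to move $\alpha_i$ to position $\ell$. The rule cannot be sure from
the other coordinates that $\alpha_i$ has left them, so it cannot lower its
threshold at $\ell$ by much.

For $j\in J$, let $P_j$ be the law of $R$ when the means of coordinates $i$ and
$j$ are exchanged. Let $Q$ be its law when $\alpha_i$ is replaced by zero. Then
$$
\Lambda_j:=\frac{dP_j}{dQ}
=e^{\alpha_jR_i-\alpha_j^2/2}\;
\frac{\varphi(R_j-\alpha_i)}{\varphi(R_j-\alpha_j)} .
$$
If $j\ne\ell$, the exchange leaves $\ell$ in place. Equivariance then gives
$F_\ell=E_{P_j}(R_\ell-\alpha_\ell)^2\I\{\ell\in S\}$. Let $\bar\Lambda$ be the
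average of the $\Lambda_j$ over $j\in J\setminus\{\ell\}$. We obtain
\begin{equation}\label{budget}
E_Q\left[\bar\Lambda\,(R_\ell-\alpha_\ell)^2\,\I\{\ell\in S\}\right]
=F_\ell\le20\,v(\lambda).
\end{equation}

We now bound $\bar\Lambda$ from below. Put $w=\bPhi(u_++2)$, so that
$w\ge L^{-2-o(1)}$, and
$$
V_j=\frac{\varphi(R_j-\alpha_i)}{\varphi(R_j-\alpha_j)}\;
\I\{|R_j-\alpha_j|\le\lambda-1\}.
$$
Under $Q$, these variables are independent and lie in
$[0,e^{(\lambda-1)^2/2}]$. Moreover,
$$
E_QV_j=P(|Z+\alpha_i-\alpha_j|\le\lambda-1)
\ge\bPhi(u+1+\delta)-\bPhi(\lambda-1)\ge w/2 .
$$
Since $i\notin J$, \eqref{count} gives $k=He^L\ge\delta^2e^L/4$. In particular
$J\setminus\{\ell\}$ has at least $k/3$ elements. Let $\bar V$ be the average
of the $V_j$ over this set. Its variance is at most
$3e^{(\lambda-1)^2/2}E_Q\bar V/k$, and Chebyshev's inequality yields
$$
Q(\bar V<w/4)\le\frac{24\,e^{(\lambda-1)^2/2}}{kw}
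\le L^{O(1)}e^{-\lambda}\le\delta .
$$
So the event $\cA=\{\bar V\ge w/4,\ |R_i|\le L\}$ satisfies
$Q(\cA^c)\le2\delta$. It does not involve $R_\ell$. On $\cA$, the first factor
of each $\Lambda_j$ is at least $1/2$, and therefore $\bar\Lambda\ge w/8$.

Let $\psi(x)$ be the probability of $\cA\cap\{\ell\in S\}$ when $R_\ell$ is set
to $\alpha_\ell+x$ and the other coordinates follow $Q$. By \eqref{budget},
$$
E\,Z^2\psi(Z)\le Kv(\lambda),\qquad K=160/w\le L^3 .
$$
Under $P_\ell$, the mean of $R_\ell$ is $\alpha_i$. The other coordinates have
the same law as under $Q$, except that the mean of $R_i$ is $\alpha_\ell$
instead of zero. This changes probabilities by at most $\delta$. Using
equivariance again,
$$
P_\alpha(i\in S)=P_\ell(\ell\in S)\le E\psi(Z+\alpha_i-\alpha_\ell)+3\delta .
$$
We apply Lemma~\ref{lem:NP}. Since $|\alpha_\ell|\le\delta$ and
$\log(12K)=u_+^2/2+O(1+u_+)$, this proves \eqref{miss}.

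Inequality \eqref{low} and Lemma~\ref{lem:shift} now give, for every
$i\notin J$ and whatever the value of $u$,
\begin{equation}\label{big}
\rho_i\ge\big(1-(1+o(1))\omega\big)\,g_\lambda(\alpha_i).
\end{equation}

\subsubsection{The upper bound on $G$}
Adding \eqref{small} and \eqref{big}, we get
\begin{equation}\label{total}
\cR\ge\frac F2+\big(1-(1+o(1))\omega\big)\,\Psi(\lambda).
\end{equation}
On the other hand, \eqref{env} and \eqref{choice} give
$$
H\le(1+O(1/L))\,\Psi(\lambda)+\frac F2+\frac H{2L}.
$$
Hence $H\le(1+(1+o(1))\omega)B(\alpha)$. The function $\omega$ is eventually
decreasing, so the upper bound on $G(\eta)$ follows.

This also bounds $H/B(\alpha)$ when $L$ exceeds some absolute constant $L_*$.
If $L\le L_*$, fix $x\ge2$ such that $v(x-1)\le e^{-L_*}/2$. For a constant
$C_x$ and all $\mu$, we have $h_x(\mu)\le v(x-1)+C_x(\mu^2\wedge1)$. By
\eqref{count}, $H\le H/2+4C_xB(\alpha)$. Thus $G(1)$ is finite.

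We record a consequence for later use:
\begin{equation}\label{formula}
\Psi(\lambda)=(1+O(\omega))\,H\qquad\mbox{for every critical level }\lambda .
\end{equation}
Indeed, \eqref{total} applied to the best hard threshold gives the upper bound
at one critical level. Inequality \eqref{env} with $v(\lambda)=e^{-L}/L$ gives
the lower bound at another. Lemma~\ref{lem:shift} transfers both bounds to all
critical levels.

\subsubsection{End of the proof: a single coefficient}
Here $\omega$ stands for $\omega(\log(1/\eta))$ and $\eta\to0$. Take
$k=\lceil3\eta^{-1}\log(1/\eta)\rceil$ and define $z>0$ by $2k\varphi(z)=1$.
Then $z^2\sim2\log(1/\eta)$, $kv(z)\sim z$ and $\omega\sim4(\log z)^{3/2}/z$.
Put
$$
u=2(\log z-\log\log z)^{1/2},\qquad\mu=z+u,\qquad\alpha=(\mu,0,\dots,0).
$$
We have $H(\alpha)\le\mu^2\le\eta k$. The quantity $D=\mu^2\bPhi(u)$ is of
order $(\log z)^{3/2}$.

Consider the equivariant rule which keeps only the largest $|R_\ell|$, provided
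that it exceeds $z$. If $R_1\le z$, its loss is at most
$\xi_1^2+\mu^2+\sum_{\ell\ge2}\xi_\ell^2\I\{|\xi_\ell|>z\}$. If $R_1>z$, it is
at most $\xi_1^2+3\sum_{\ell\ge2}\xi_\ell^2\I\{|\xi_\ell|\ge R_1\}$, because
$\mu^2\le2z^2$. Therefore
$$
B(\alpha)\le1+D+kv(z)\bPhi(u)+3k\int_0^\infty\varphi(t-u)\,v(z+t)\,dt .
$$
We have $\varphi(t-u)\le\varphi(u)e^{tu}$ and
$v(z+t)\le3z\varphi(z)e^{-t(z-1)}$. So the last term is
$O(\varphi(u))=O(1/z)$, and
\begin{equation}\label{top}
B(\alpha)\le(1+O(1/z))(1+D).
\end{equation}

Now consider a fixed threshold $\lambda$. Put $x=(2\log z-4\log\log z)/z$, so
that $xu\sim\omega$. In the last two cases below we use \eqref{low} with
$L=z^2/2$.
\begin{itemize}
\item If $\lambda\le z$, the risk is at least $(k-1)v(z)\sim z$, which is much
larger than $1+D$.
\item If $z<\lambda\le z+x$, the first coordinate contributes at least
$(1-O(1/z))(1+D)$. The others contribute at least
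$(k-1)v(z+x)\sim(\log z)^4/z$, which is much larger than $(1+D)\omega$.
\item If $\lambda>z+x$, then by \eqref{mills} the first coordinate is omitted
with probability at least
$\bPhi(u-x)-\bPhi(2z)\ge(1+(1-o(1))\omega)\bPhi(u)$. It contributes at least
$(1-O(1/z))(1+D+(1-o(1))\omega D)$.
\end{itemize}
Since $D\to\infty$ and $1/z=o(\omega)$, we conclude that
$H(\alpha)\ge(1+(1-o(1))\omega)(1+D)$. Together with \eqref{top}, this proves
the theorem. \qed

\subsection{Proof of Theorem \ref{th:adapt}}
The levels \eqref{levels} decrease with $j$, and $kv(\lambda_j)=O(jL_j^{-5/2})$.
Put $j_0=\lceil H/L^3\rceil$ and $j_1=\lceil L^{3/2}H\rceil$. Since $H\ge1$,
the levels $\lambda_{j_0}$ and $\lambda_{j_1}$ are critical, and
\begin{equation}\label{fp}
kv(\lambda_{j_0})\le kv(\lambda_{j_1})=O(H/L).
\end{equation}

\subsubsection{Study of the omitted coefficients}
The indices with $|R_\ell|\le\lambda_{j_0}$ contribute at most
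$\sum_\ell\alpha_\ell^2\bPhi(|\alpha_\ell|-\lambda_{j_0})$ in expectation. Let
$\mathcal D$ be the set of the other omitted indices. An omitted index of rank
$j$ satisfies $|R|_{(j)}\le\lambda_j$. If it belongs to $\mathcal D$, this
forces $j<j_0$. Using $\sum_{j\le t}\log(k/j)\le t\log(ek/t)$, we get
$$
\sum_{\ell\in\mathcal D}R_\ell^2\le\sum_{j\le H/L^3}\lambda_j^2=O(H/L^2).
$$
For $\ell\in\mathcal D$ we have
$\alpha_\ell^2\le4R_\ell^2+4\xi_\ell^2\I\{|\xi_\ell|>\lambda_{j_0}\}$. By
\eqref{fp}, the expected contribution of $\mathcal D$ is $O(H/L)$.

\subsubsection{Study of the selected coefficients}
If $\hat\jmath\le j_1$, every selected index satisfies
$|R_\ell|>\lambda_{j_1}$. By \eqref{var}, \eqref{formula} and \eqref{fp}, this
case contributes at most $\#\{\ell:\alpha_\ell^2>2L\}+O(H/L)$.

For $j>j_1$, let $N_j=\#\{\ell:|R_\ell|>\lambda_j\}$. We separate the
coefficients larger than $1/\lambda_j$, which are counted by \eqref{count},
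from the others. This gives
$$
EN_j\le4H\lambda_j^2+k\,e^{1-\lambda_j^2/2}\le12HL+j/100\le j/50 .
$$
As $N_j$ is a sum of independent indicators,
$P(\hat\jmath=j)\le P(N_j\ge j)\le(EN_j)^j/j!\le e^{-2j}$. By the
Cauchy--Schwarz inequality, the case $\hat\jmath>j_1$ contributes at most
$$
\sum_{j>j_1}je^{-j}\,\big(E\max_\ell\xi_\ell^4\big)^{1/2}
=O\big(e^{-j_1/2}\log k\big)=O(H/L),
$$
since $\log k=L+\log H$.

\subsubsection{End of the proof}
The risk is at most $\Psi(\lambda_{j_0})+O(H/L)$. It remains to apply
\eqref{formula} and Theorem~\ref{th:main}. \qed

\subsection{Proof of Theorem \ref{th:general}}
Let $\rho_i=E(\hat\alpha_{\pi(i)}-\theta_{\pi(i)})^2$, so that
$\cR^\pm=\sum_i\rho_i$. In (a) and (b) we may assume that $\cR^\pm\le H$.

\subsubsection{Proof of (a)}
Suppose first that $|\alpha_i|\le1/L$. Fix $\pi$ and all the signs but
$\varepsilon_i$. The two possible laws $P_+$ and $P_-$ of $Y$ are at total
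variation distance at most $|\alpha_i|$. Since
$(x-\alpha_i)^2+(x+\alpha_i)^2\ge2\alpha_i^2$ for every $x$, integration
against $dP_+\wedge dP_-$ gives
$$
\rho_i\ge(1-1/L)\,\alpha_i^2\ge(1-1/L)\,g_\lambda(\alpha_i)
$$
for every critical level $\lambda$.

For the other coefficients, let $S=\{\ell:|\hat\alpha_\ell|>2\delta\}$. Then
$\#(S)\le\#(J^c)+\delta^{-2}\|\hat\alpha-\theta\|_2^2$, whose expectation is at
most $5H/\delta^2$. Put $S'=S$ if $\#(S)\le5H/\delta^3$, and $S'=\emptyset$
otherwise. By Markov's inequality, $P(S'\ne S)\le\delta$. Define $\lambda$ by
$\bPhi(\lambda)=10L^6e^{-L}$. This level is critical, and
$\#(S')\le\#(J)\,\bPhi(\lambda)$ always holds.

Let $|\alpha_i|>1/L$, and condition on $\pi$ and on the signs. Let $Q$ be the
law of $Y$ when $\theta_{\pi(i)}$ is replaced by zero. For $j\in J$, let $P_j$
be its law when $\theta_{\pi(i)}$ and $\theta_{\pi(j)}$ are exchanged. The
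columns have norm one, so the means of $P_j$ and $Q$ are at distance at most
$a=|\alpha_i|+2\delta$. By \eqref{NP} and concavity,
$$
\frac1{\#(J)}\sum_{j\in J}P_j(\pi(j)\in S')
\le f_a\Big(\frac{E_Q\#(S')}{\#(J)}\Big)\le\bPhi(\lambda-a).
$$
A uniform permutation composed with a transposition remains uniform. Hence the
expectation of the left side is $P(\pi(i)\in S')$. It follows that
$$
m_i:=P(\pi(i)\notin S)\ge\bPhi(|\alpha_i|-\lambda)-O(\delta).
$$
Moreover, $\rho_i\ge(|\alpha_i|-2\delta)^2m_i\ge(1-4/L)\alpha_i^2m_i$. By
Lemma~\ref{lem:shift} with $d=0$,
$$
\rho_i+\I\{\alpha_i^2>2L\}\ge(1-O(\omega))\,g_\lambda(\alpha_i).
$$
We sum over $i$ and use \eqref{formula}.

\subsubsection{Proof of (b)}
It suffices to remove the indicator from the last display. Let $\cB$ be the
chosen set of columns and $\Gamma_\cB$ its Gram matrix. The error of least
squares on $\cB$ equals
$$
\xi_\cB+\Gamma_\cB^{-1}\big((I-\Gamma_\cB)\xi_\cB
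+\Gamma_{\cB\cB^c}\theta_{\cB^c}\big).
$$
Since $\gamma N\le1/2$, the norm of $\Gamma_\cB^{-1}$ on $l_\infty$ is at most
$2$. So the entries of the second term are bounded by
$U=2\gamma(N\max_\ell|\xi_\ell|+\|\alpha\|_1)$, and $EU^2=O(1/L)$. With
$\cA=\{\pi(i)\notin S\}$, we obtain
$$
|\hat\alpha_{\pi(i)}-\theta_{\pi(i)}|+U+2\delta
\ge|\xi_{\pi(i)}|\,\I_{\cA^c}+|\alpha_i|\,\I_{\cA}.
$$
The variable $\xi_{\pi(i)}$ is standard Gaussian. If $\alpha_i^2>2L$, then
\eqref{low} and the triangle inequality in $L^2$ give
$\rho_i\ge(1-O(L^{-1/2}))(\alpha_i^2m_i+1)$. We conclude by
Lemma~\ref{lem:shift}, as in (a).

\subsubsection{Proof of (c)}
Given $\pi$ and $\varepsilon_i$, we have $R_{\pi(i)}-\theta_{\pi(i)}=Z+b$,
where $b=\sum_{j\ne i}\Gamma_{\pi(i)\pi(j)}\varepsilon_j\alpha_j$ is
independent of $Z$. The assumption gives $Ee^{xb}\le e^{x^2/(2L)}$. With
$r=(1-1/L)^{-1/2}$, the density of $Z+b$ therefore satisfies
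$$
E\varphi(x-b)\le\varphi(x)\,Ee^{xb}\le\varphi(x/r).
$$
Define $\lambda$ by $v(\lambda)=e^{-L}/L$ and threshold at $r\lambda$. Then
$\rho_i\le r^3h_\lambda(\alpha_i/r)$.

If $|\mu|\le2\sqrt L$, we have $|\mu|/r\ge|\mu|-2/\sqrt L$. Otherwise
$g_\lambda(\mu/r)=1+O(1/L)$. In both cases
$g_\lambda(\mu/r)\le(1+O(1/L))\,g_{\lambda+2/\sqrt L}(\mu)$. By \eqref{env},
$$
\cR^\pm\le(1+O(1/L))\,\Psi(\lambda+2/\sqrt L)+O(H/L),
$$
and \eqref{formula} ends the proof. \qed

\subsection{Proof of Theorem \ref{th:boost}}\label{sec:proofboost}
We work on the event $\max_\ell|\xi_\ell|\le x:=2\sqrt{\log k}$, whose
probability is at least $1-1/k$.

\subsubsection{Proof of (a)}
Put $e_t=\gamma_{BT}\|\alpha\|_1+\gamma_{BG}\|\alpha\|_{\mathcal I_t,1}+x$.
Then $|R_\ell-\alpha_\ell|\le e_t$ on $\mathcal I_t$. Since $\|\alpha\|_1\le M$,
we have $\|e\|_2\le\tau^*M+x\sqrt T=\lambda/4$. Let $r_{jt}$ and $a_{jt}$ be
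the $j$th largest values of $|R_\ell|$ and of $|\alpha_\ell|$ on
$\mathcal I_t$. Sorting does not increase uniform distances, so
$|r_{jt}-a_{jt}|\le e_t$.

Let $N$ be the number of ranks $j$ such that $\|r_{j\cdot}\|_2\ge\lambda$. If
$N\ge1$, then
$$
\lambda/2\le\|a_{N\cdot}\|_2\le\sum_ta_{Nt}
\le N^{-1/q}\sum_t\|\alpha\|_{\mathcal I_t,q}\le N^{-1/q}M .
$$
The last step is the reverse Minkowski inequality for $q\le1$, with the
coefficients of each task indexed by the unknown matching. Thus
$N\le(2M/\lambda)^q$, and $N\tau^*\le N^{1/q}\tau^*\le1/2$. The leaders are
therefore exactly the first $N$ groups. Let $\cB$ be their union.

A coefficient of $\mathcal I_t\setminus\cB$ is at most $r_{N+1,t}+e_t$ in
absolute value. So each group $\G_j$ of the unknown matching satisfies
$\|\alpha\|_{\G_j\setminus\cB,2}\le2\lambda$, and
$$
\|\alpha\|_{\cB^c,2}^2\le(2\lambda)^{2-q}\sum_j\|\alpha\|_{\G_j,1}^q
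\le4M^q\lambda^{2-q}.
$$
On $\cB$, the error of least squares is
$\Gamma_\cB^{-1}(\Gamma_{\cB\cB^c}\alpha_{\cB^c}+\xi_\cB)$. The entries of the
vector in parentheses are bounded by $e_t$ on $\mathcal I_t$, so its norm is at
most $\sqrt N\lambda/4$. The off-diagonal absolute row sums of $\Gamma_\cB$ are
at most $N\tau^*\le1/2$, so $\|\Gamma_\cB^{-1}\|\le2$. The second thresholding
moves the estimate by at most $\sqrt N\lambda$. The squared error on $\cB$ is
thus at most $\frac94N\lambda^2\le\frac92M^q\lambda^{2-q}$, which proves (a).

\subsubsection{Proof of (b)}
Here $\tau^*=\gamma$ and $\lambda\le5\gamma M$, which gives the first claim.
Put $a=2^{-1/q}M$, $b=a\gamma/8$ and $m=\lfloor(T\gamma)^{-q}\rfloor$. Then
$1\le m\le1/(T\gamma)\le p/2$ and $x<b$. Let $\alpha$ have one coefficient
equal to $a$ in the first task, $m$ coefficients equal to $b$ in each other
task, and zeros elsewhere. Since $a^q+m(Tb)^q\le M^q$, it belongs to
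$\Theta(M)$.

In the first task, every correlation is at least $a\gamma/2-x>3b$. In the other
tasks, $|R_\ell|\le b(1+m\gamma)+x<3b$. LOL retains at most $1/(2\gamma)\le p$
predictors, those with the largest $|R_\ell|$. They all belong to the first
task. Its squared error is therefore at least
$$
(T-1)\,m\,b^2\ge2^{-8-2/q}\,T^{1-q}M^2\gamma^{2-q}.
$$
\qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:var}}
If $|\mu|\le L^{-1/2}$, the left side of \eqref{var} is at most
$v(\lambda-L^{-1/2})\sim e^{\sqrt2}v(\lambda)$, and $e^{\sqrt2}<5$. If
$L^{-1/2}<|\mu|\le\sqrt L$, it is at most $v(\sqrt L/3)=O(L^{-2})$, while
$g_\lambda(\mu)\ge1/(3L)$. In the remaining cases it is at most one, and
$g_\lambda(\mu)\ge L/3$ when $L<\mu^2\le2L$. This proves \eqref{var}.
Inequality \eqref{env} follows, because
$P(|\mu+Z|\le\lambda)\le\bPhi(|\mu|-\lambda)$.

Inequality \eqref{low} is clear when $\mu^2\le2L$. Otherwise its left side is
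$$
1+\mu^2P(\cA)-EZ^2\I_\cA\ge1-v(L^{1/4})+(\mu^2-\sqrt L)P(\cA),
$$
which gives the result. \qed

\subsection{Proof of Lemma \ref{lem:shift}}
If $u>2\sqrt{\log L}$, then $\mu^2>2L$ and
$\mu^2\bPhi(u)\le(\lambda+u)^2e^{-u^2/2}=O(1/L)$. So
$g_\lambda(\mu)=1+O(1/L)$ and the conclusion holds.

Otherwise $\mu^2\le3L$, and hence $\mu^2\le3L\,g_\lambda(\mu)$. By
\eqref{mills},
$$
1-\frac{\mu^2m+\I\{\mu^2>2L\}}{g_\lambda(\mu)}
\le d\,(u_++2)\,\frac{\mu^2\bPhi(u)}{g_\lambda(\mu)}+O(1/L).
$$
The last fraction is at most one and $d(u_++2)=O(\omega)$. This proves the
first claim.

For the second claim, suppose first that $u\le\sqrt{2\log L}$. Then
$$
d\,(u_++2)\le(1+o(1))\,\frac{(2\log L)^{3/2}}{2\sqrt{2L}}=(1+o(1))\,\omega .
$$
If $u>\sqrt{2\log L}$, then $g_\lambda(\mu)\ge1$ and
$\mu^2\bPhi(u)\le3L\varphi(u)/u=o(1)$, so the bound is $o(\omega)$.

Finally, let $\lambda'\le\lambda$ be critical. Then $g_{\lambda'}\le g_\lambda$,
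and the first claim with $d=\lambda-\lambda'$ and $m=\bPhi(u+d)$ gives
$g_{\lambda'}\ge(1-O(\omega))g_\lambda$. The case $\lambda'\ge\lambda$ is
symmetric. \qed

\subsection{Proof of Lemma \ref{lem:NP}}
We split $\int\psi(x)\varphi(x-a)\,dx$ into three parts. The region
$|x|\le\delta$ contributes at most $\delta$. On the region
$\delta<|x|\le\lambda/2$, we have
$\varphi(x-a)\le e^{\lambda^2/8}\varphi(x)$. It contributes at most
$e^{\lambda^2/8}\delta^{-2}Kv(\lambda)\le\delta$. For the last region,
\eqref{mills} and $d\le1$ give
$$
E\,\psi(Z)\I\{|Z|>\lambda/2\}\le\frac{4Kv(\lambda)}{\lambda^2}
\le12K\,\bPhi(\lambda)\le\bPhi(\lambda-d).
$$
By \eqref{NP}, it contributes at most
$\bPhi(\lambda-d-|a|)=1-\bPhi(|a|-\lambda+d)$. \qed

\end{document}
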